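\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\DeclareMathOperator{\Go}{Go}
\DeclareMathOperator{\Web}{Web}
\DeclareMathOperator{\Join}{Join}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sublinear Shortest Paths on Flat Geometric Networks without Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sublinear Shortest Paths on Flat Networks without Coordinates}
\institute{}
\maketitle

\begin{abstract}
  Bidirectional breadth-first search is fast on networks whose search
  spaces expand exponentially. On geometric networks with homogeneous
  degrees they expand polynomially, and it saves only a constant
  factor. We give deterministic conditions under which a different
  search achieves a polynomial speedup on such networks. It uses only
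  adjacency lists, with no coordinates and no preprocessing.

  We consider graphs with $k$-dimensional growth, for fixed $k\ge2$,
  whose vertices have hidden positions that densely fill a
  $k$-dimensional torus or convex set, and queries away from the
  boundary. If graph distances match Euclidean distances up to a
  relative error $o(1/\log n)$ and an additive error $n^{o(1)}$, we
  find a $(1+o(1))$-approximate shortest path in time $n^{1/2+o(1)}$.
  If the error at distance $d$ is at most $n^{o(1)}d^{\chi}$ for a
  constant $\chi<1$, we find an exact shortest path in polynomially
  sublinear time. In the plane this time is $n^{(3+\chi)/4+o(1)}$. For
  $\chi\ge1/3$ that exponent is optimal under our condition, even for
  algorithms that know the positions. The giant component of a random
  geometric graph of constant supercritical density on the torus
  satisfies both conditions asymptotically almost surely. There the
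  exponent $1/2$ is optimal, and for $k=2$ we find exact shortest
  paths in time $n^{7/8+o(1)}$.

  \keywords{geometric networks \and bidirectional search \and
  sublinear algorithms \and distribution-free analysis.}
\end{abstract}

\section{Introduction}\label{sec:intro}

How much of a network must be read to connect two given vertices by a
shortest path? If there is no index and no further information, the
standard tool is the bidirectional breadth-first search (BFS), and
its cost depends strongly on the type of network. It is sublinear on
random graphs with independent edges~\cite{bn} and on scale-free
graphs with an underlying geometry~\cite{bff,cerf}. On Euclidean
random graphs it is linear~\cite{bff}. Experiments on real networks
show the same division, with the hard instances being those that
combine high locality with homogeneous degrees~\cite{bf}.

Bl\"asius and Wilhelm~\cite{bw} asked for deterministic properties
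behind this behavior. They contrast exponential expansion, where
meeting in the middle reduces the cost to about its square root, with
polynomial expansion, where it gains a constant factor. For the first
setting they prove sublinear running times under conditions that many
real networks satisfy. The second setting remains the one without a
speedup, and it may look hopeless. Among algorithms that are correct
on all unweighted multigraphs, bidirectional BFS is optimal on every
single instance, up to a factor of the maximum degree~\cite{hhrtt}.

That lower bound hides a shortcut in the unexplored part of the
graph. It does not apply to algorithms whose guarantee relies on a
structural property of the input. In this paper we show that
sufficiently regular geometry is such a property, although the
algorithm is never shown the geometry. For almost shortest paths, it
restores the full square-root speedup.

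\paragraph{Intuition.}
Suppose that $s$ and $t$ are points in the plane at distance $D$. Two
BFS runs fill discs of area $\Theta(D^2)$ before they touch. Much
less is needed to make two searches meet. A cross with arms of length
$2D$ centered at $s$ intersects such a cross centered at $t$, however
the two are rotated. In $k$ dimensions there are similar patterns of
size $D^{k/2}$, which is the square root of the volume of a ball.

The difficulty is to draw a straight line in a graph without
coordinates. A short BFS yields a rough map of a neighborhood, and we
can carry a direction from one map to the next. If each map has
relative error $\eta$, the direction is off by about $K\eta$ after
$K$ steps, so we are lost after $1/\eta$ steps. For maps of
subpolynomial size this is far too early. One would like to build
larger maps from the lines just drawn and to repeat. But if the error
grows by a factor $K$ with each repetition, nothing is gained.

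The way out is that lengths are more stable than directions. A line
that bends by an angle $\theta$ is longer than its chord only by a
factor $1+O(\theta^2)$. We therefore derive all directions on a new
scale afresh from measured \emph{lengths}. Going up by a factor $K$
in scale then changes the measurement error from $\eta$ to roughly
$\eta+K^{O(1)}\eta^2$. An initial error of $o(1/\log n)$ thus
survives all scales. Measuring a length in turn requires two searches
to meet, so drawing, meeting and measuring are built by one joint
recursion.

\paragraph{Contribution.}
We call a graph \emph{flat} if its distances are close to those of
hidden positions that fill a $k$-dimensional torus or convex set; see
\cref{sec:basic} for the definition. Our algorithms are
deterministic. Their guarantees assume that a BFS of depth $R$ costs
at most $n^{o(1)}R^k$ and that $s$ and $t$ are not close to the
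boundary.

For relative error $o(1/\log n)$ and additive error $n^{o(1)}$, we
find a path of length $(1+o(1))\,d(s,t)$ in time
$d(s,t)^{k/2}n^{o(1)}$ (\cref{thm:approx}). Up to $n^{o(1)}$ factors,
this is the square root of the cost of bidirectional BFS. The result
extends from the Euclidean norm to every fixed norm if the relative
error is $o(1/\log^2 n)$. If the error at Euclidean distance $d$ is
at most $n^{o(1)}d^\chi$ with $\chi<1$, we find an exact shortest
path in polynomially sublinear time (\cref{thm:exact}). For $k=2$ and
$\chi\ge1/3$ the exponent is tight for this class of graphs, and
knowing the positions would not improve it (\cref{thm:tight}).

Finally, we verify the conditions for the giant component of random
geometric graphs on the torus, in every fixed dimension $k\ge2$ and
at every constant supercritical density (\cref{thm:rgg}). On this
model, almost shortest paths take time $n^{1/2+o(1)}$, and no
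algorithm connects a random pair by any path in time $o(\sqrt n)$.
Exact shortest paths take time $n^{3/4+1/(4k)+o(1)}$. To our
knowledge, these are the first sublinear bounds for this model
without coordinates or preprocessing.

\paragraph{Related work.}
Apart from~\cite{bw}, a deterministic condition for sublinear
shortest path queries was given by Alon et al.~\cite{agjl}, who treat
spectral expanders. They also prove a birthday lower bound on random
regular graphs, and our $\sqrt n$ lower bound is of the same type.
The instance optimality result of Haeupler et al.~\cite{hhrtt} has
been examined for simple graphs by Bertram et al.~\cite{bjtwy}.
Bl\"asius, Schaub, and Wilhelm~\cite{bsw} use deterministic
properties of geometric graphs to compute the diameter.

When coordinates are given, it is classical to confine the search to
a narrow region around the segment from $s$ to $t$~\cite{sv}. The
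closest result to ours is by Karczmarz, Pawlewicz, and
Sankowski~\cite{kps}. For weighted random unit-disk graphs with
connection radius $r$ in the unit square, they obtain expected query
time $O(1/r^2+\sqrt n)$ from the coordinates, after near-linear
preprocessing. This bound is sublinear only if the average degree
grows. Our exact algorithm uses the same confinement, but first has
to locate the segment. Angel et al.~\cite{abow} route in percolated
meshes, also with known coordinates. Dani et al.~\cite{ddhm} recover
the positions of a random geometric graph of polynomial degree by
triangulation, reading the entire graph.

Several of our ingredients have precursors. Aligning neighboring
local maps is common in the localization of ad hoc
networks~\cite{chh}. That bending costs length only to second order
underlies the traveling salesman theorem of Jones~\cite{jones}. Our
intersecting search spaces resemble hub labels~\cite{chkz}, computed
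on demand. The distance estimates for random geometric graphs adapt
arguments of Garet and Marchand~\cite{gm} and of Howard and
Newman~\cite{hn}.

\section{Preliminaries}\label{sec:prelim}

Unless stated otherwise, $G=(V,E)$ is a connected, undirected,
unweighted graph on $n$ vertices with graph distance $d(u,v)$. The
\emph{exploration cost} $c(R)$ is the maximum, over all vertices $u$,
of the sum of the degrees of the vertices $v$ with $d(u,v)\le R$. We
fix a dimension $k\ge2$ and say that a family of graphs has
\emph{polynomial expansion} if $c(R)\le n^{o(1)}R^k$ for all
$R\ge1$.

An algorithm receives the identifiers of $s$ and $t$, the number $n$,
and the numerical parameters of the family. It accesses $G$ through
adjacency lists. Arithmetic on reals, including square roots, has
unit cost. The notation $\tilde O$ hides factors polylogarithmic in
$n$, and logarithms are binary.

The \emph{ground space} $X$ is a convex subset of $\R^k$ with
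non-empty interior, or a torus $\R^k/(L\Z)^k$. It may depend on $n$.
We fix a norm $\|\cdot\|$ on $\R^k$ and write $|\cdot|$ for a
Euclidean norm. A ball in $X$ is \emph{ordinary} if it is an
isometric copy of the ball of the same radius in $\R^k$, i.e., if it
is not cut by the boundary and is small compared with the torus. On
the torus, $\|v-u\|$ is the least norm of a displacement from $u$ to
$v$. For nearby points $v-u$ denotes the short displacement, and
along a sequence of nearby points we add these displacements. In
equations between vectors or matrices, $O(\delta)$ stands for a term
of norm $O(\delta)$.

\section{Performance Guarantees for Flat Networks}\label{sec:flat}

\Cref{sec:basic} states our conditions and derives local maps from
them. \Cref{sec:survey} contains the recursion that is the core of
the paper. We apply it to almost shortest paths in \cref{sec:approx}
and to exact ones in \cref{sec:exact}. Proofs that are not given here
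are in the appendix.

\subsection{Flat Networks and Basic Properties}\label{sec:basic}

Let $0<\eps\le1/2$ and $a\ge1$. We call $G$ \emph{$(\eps,a)$-flat} if
its vertices can be assigned positions in $X$ such that every point
of $X$ is within distance $a$ of a vertex and
\[
  \bigl|\,d(u,v)-\|u-v\|\,\bigr|\le\eps\|u-v\|+a
  \qquad\text{for all }u,v\in V.
\]
Here and below we identify a vertex with its position. Positions
occur only in the analysis. A family has \emph{fluctuation exponent}
$\chi\in[0,1)$ if, for some $1\le A\le n^{o(1)}$, there are positions
such that every point of $X$ is within distance $A$ of a vertex and,
in the Euclidean norm,
\[
  \bigl|\,d(u,v)-|u-v|\,\bigr|\le A\,(1+|u-v|^\chi)
  \qquad\text{for all }u,v\in V.
\]
Fix an arbitrarily small constant $\gamma\in(0,1]$. A pair $s,t$ is
\emph{interior} if both vertices have distance at least
$\gamma\|s-t\|$ from the boundary of $X$. By convexity, the whole
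segment between them then has this clearance. On the torus every pair
is interior.

\begin{lemma}\label{lem:bfs}
  If $G$ is $(\eps,a)$-flat and $s,t$ is an interior pair, then
  bidirectional BFS discovers $\Omega((d(s,t)/a)^k)$ vertices under
  every alternation strategy. In particular, $d(s,t)^k=O(a^kn)$.
\end{lemma}
\begin{proof}
  We may assume that $d(s,t)/a$ exceeds a large constant. One of the
  two searches discovers all vertices within graph distance
  $d(s,t)/2-1$. These include all vertices in an ordinary ball of
  radius $\Omega(d(s,t))$. This ball contains
  $\Omega((d(s,t)/a)^k)$ disjoint balls of radius $a$, each of which
  contains a vertex.\qed
\end{proof}

A \emph{local map} of range $\rho$ at a vertex $u$ consists of a
vertex set $\Gamma(u)\ni u$ and coordinates $x_u(v)\in\R^k$ for
$v\in\Gamma(u)$. It is \emph{$\eta$-accurate} if the following holds.
\begin{itemize}
\item The ball of radius $4\rho$ around $u$ is ordinary, and each of
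  its points is within distance $\eta\rho$ of a vertex.
\item The set $\Gamma(u)$ contains all $v$ with $|v-u|\le2\rho$ and
  no $v$ with $|v-u|>4\rho$.
\item For some orthogonal matrix $Q$, we have
  $|v-u-Qx_u(v)|\le\eta\rho$ for all $v\in\Gamma(u)$.
\end{itemize}
The matrix $Q$ is unknown and varies arbitrarily from vertex to
vertex.

\begin{lemma}\label{lem:maps}
  Let $G$ be $(\eps,a)$-flat with $\eps$ below a small constant. For
  a given vertex $u$, one can deterministically compute a local map,
  together with shortest paths from $u$ to $\Gamma(u)$, with the
  following parameters.
  \begin{enumerate}
  \item[(a)] If $\|\cdot\|=|\cdot|$, then $\rho=a/\eps$,
    $\eta=\Theta(\eps)$, and the time is $\tilde O(c(8\rho))$.
  \item[(b)] For every fixed norm $\|\cdot\|$ and a suitable
    Euclidean norm $|\cdot|$, we have $\rho=a/\sqrt\eps$,
    $\eta=\Theta(\sqrt\eps)$, and the time is polynomial in
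    $c(O(a/\eps))$.
  \end{enumerate}
  The map is $\eta$-accurate if the ball of radius $Ca/\eps$ around
  $u$ is ordinary, where $C$ is a sufficiently large constant.
\end{lemma}
\begin{proof}
  We prove (a) here and (b) in the appendix. Let
  $Z=\{v: d(u,v)\le4\rho\}$. On $Z$, graph distances and Euclidean
  distances differ by $O(\eps\rho)$. Hence
  \[
    [v,w]:=\tfrac12\bigl(d(u,v)^2+d(u,w)^2-d(v,w)^2\bigr)
    =\langle v-u,w-u\rangle+O(\eps\rho^2).
  \]
  For $i=1,\dots,k$, choose $b_i\in Z$ to minimize the maximum of
  $|[b_i,b_i]-\rho^2|$ and of $|[b_i,b_l]|$ for $l<i$, and run a BFS
  of depth $8\rho$ from $b_i$. The minimum is $O(\eps\rho^2)$, as
  there is a vertex near $u+\rho e$ for a unit vector $e$ orthogonal
  to the earlier vectors $b_l-u$. The matrix with columns
  $(b_i-u)/\rho$ is therefore within $O(\eps)$ of an orthogonal
  matrix $Q$. So $x_u(v)=([v,b_i]/\rho)_{i\le k}$ equals
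  $Q^\top(v-u)+O(\eps\rho)$. Let
  $\Gamma(u)=\{v\in Z:|x_u(v)|\le3\rho\}$.\qed
\end{proof}

\paragraph{Overview of the Results.}
From local maps alone, we construct a path that closely follows the
segment from $s$ to $t$. If the segment has length $D$, this takes
only about $(D/\rho)^{k/2}$ maps (\cref{lem:top}). With maps of range
$\rho=n^{o(1)}$ we obtain \cref{thm:approx}. Maps of range
$\rho=\sqrt D$ are more expensive, but they locate the segment as
precisely as the fluctuation exponent locates the shortest path.
Searching a tube of that width gives \cref{thm:exact}.
\Cref{thm:tight} shows that in the plane, for $\chi\ge1/3$, such a
tube has to be searched in the worst case.

\subsection{From Local Maps to Long Straight Paths}\label{sec:survey}

In this section we use only a deterministic procedure that computes
local maps of range $\rho$ in time $T_0$. Distances are Euclidean,
and accurate means $\eta$-accurate.

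A \emph{chain} is a sequence of vertices in which each consecutive
pair $(u,v)$, called a \emph{link}, satisfies $v\in\Gamma(u)$. The
link has \emph{weight} $w(u,v)=|x_u(v)|+2\eta\rho$, and the weight of
a chain is the sum over its links. If the map at $u$ is accurate,
then
\begin{equation}\label{eq:weight}
  |v-u|+\eta\rho\le w(u,v)\le|v-u|+3\eta\rho .
\end{equation}

Let $K$ and $J$ be integers with $K^5\eta\,(J+1)\le1$. All constants
in this section depend only on $k$ and $\gamma$, and we assume that
$K$ is large compared with them. For $0\le j\le J+1$ define
\[
  R_j=K^j\rho,\qquad \theta=K^2\eta\le K^{-3},\qquad
  \eta_j=jK^5\eta^2+60\eta\sum_{0\le i<j}K^{-i}\le121\eta .
\]
A vertex is \emph{$j$-safe} if the ball of radius $\Lambda R_j$
around it is ordinary and the maps at all vertices in this ball are
accurate. The constant $\Lambda\ge4$ depends only on $k$ and is
chosen in the proof of \cref{lem:induction}. By~\eqref{eq:weight} and
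induction along the chain, a chain of weight at most $\Lambda R_j$
that starts at a $j$-safe vertex stays in this ball. Its weight is
then an \emph{upper} bound on the distance between its ends.

For each level $j\le J$ we construct three deterministic procedures.
The procedure $\Go_j(u,x)$ returns a vertex, $\Web_j(u)$ returns a
set of vertices, and $\Join_j(u,v)$ returns a chain from $u$ to $v$.
A procedure reports failure if it meets an undefined operation or
exceeds its time bound. For $j$-safe vertices $u$ and $v$ we require
the following.
\begin{description}
\item[(G)] There is an orthogonal matrix $Q$, depending on $u$ and
  $j$, such that $|\Go_j(u,x)-u-Qx|\le\theta R_j$ for all
  $|x|\le R_j$.
\item[(W)] The set $\Web_j(u)$ lies within distance $\Lambda R_j$ of
  $u$. If $|u-v|\le R_j$, it intersects $\Web_j(v)$.
\item[(J)] If $|u-v|\le R_j$, then $\Join_j(u,v)$ returns a chain of
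  weight at most $(1+\eta_j)|u-v|+3\eta\rho$. Every point of the
  segment $uv$ is within distance $\rho+\theta R_j$ of a vertex of
  this chain.
\end{description}

For the next three lemmas, assume that level $j$ has been
constructed, and let $r=R_j/10$. The \emph{anchors} of a $j$-safe
vertex $u$ are the vertices $\Go_j(u,re_i)$ for the standard basis
$e_1,\dots,e_k$. Let $B_u$ be the matrix with columns
$(\Go_j(u,re_i)-u)/r$. The \emph{frame} $F_u$ is the Gram--Schmidt
orthonormalization of $B_u$. By (G), both matrices are within
$O(\theta)$ of $Q$, and so
\begin{equation}\label{eq:go}
  \Go_j(u,x)=u+F_ux+O(\theta r)\qquad\text{for }|x|\le R_j .
\end{equation}
The frame is defined by where the anchors actually are. For this
reason, the error in the next lemma involves only $\eta$ and not the
larger steering error $\theta$.

\begin{lemma}[Comparing frames]\label{lem:compare}
  Let $u$, $v$ and their anchors be $j$-safe, with $|u-v|\le5r$. With
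  $O(1)$ calls to level $j$, one can compute a matrix
  $M=F_u^\top F_v+O(\eta)$ and a vector $z=F_u^\top(v-u)+O(\eta r)$.
\end{lemma}
\begin{proof}
  These $2k+2$ vertices have mutual distances at most $8r\le R_j$.
  The weights of the chains returned by $\Join_j$ give all these
  distances up to $O(\eta r)$. By the identity
  \[
    2\langle p-q,p'-q'\rangle=|p-q'|^2+|q-p'|^2-|p-p'|^2-|q-q'|^2,
  \]
  we obtain $B_u^\top B_u$, $B_v^\top B_v$, $B_u^\top B_v$ and
  $B_u^\top(v-u)/r$ up to $O(\eta)$. We have $F_u=B_uU_u^{-1}$, where
  $U_u$ is the upper triangular Cholesky factor of $B_u^\top B_u$,
  and likewise for $v$. Near the identity, the inverse Cholesky
  factor is a Lipschitz function of the matrix. Hence we also know
  $U_u^{-1}$ and $U_v^{-1}$ up to $O(\eta)$. Multiplying gives $M$
  and $z$.\qed
\end{proof}

\begin{lemma}[Following a route]\label{lem:walk}
  Let $y_0=0,y_1,\dots,y_N\in\R^k$ satisfy $|y_{i+1}-y_i|\le2r$ and
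  $N=O(K)$. Assume that all vertices within distance $R_j$ of $u$ and
  of the points $u+F_uy_i$ are $j$-safe. With $O(1)$ calls to level
  $j$ per step, one can successively compute vertices
  $v_0=u,v_1,\dots,v_N$ and matrices $M_i$ such that
  \[
    F_u^\top(v_i-u)=y_i+O(\theta r)
    \qquad\text{and}\qquad
    M_i=F_u^\top F_{v_i}+O(K\eta).
  \]
\end{lemma}
\begin{proof}
  Choose coordinates with $u=0$ and $F_u=I$. We maintain an estimate
  $z_i$ of the position of $v_i$, starting with $z_0=0$ and $M_0=I$.
  In step $i$, let $v_{i+1}=\Go_j(v_i,M_i^\top(y_{i+1}-z_i))$. Apply
  \cref{lem:compare} to $v_i$ and $v_{i+1}$ to get $M$ and $z$, and
  set $M_{i+1}=M_iM$ and $z_{i+1}=z_i+M_iz$.

  Let $C\eta$ bound the operator norm of the error of $M$ in
  \cref{lem:compare}. We show by induction that $|z_i-y_i|\le r$ and
  that $M_i-F_{v_i}$ has operator norm at most $(1+C\eta)^i-1$, which
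  is $O(K\eta)$. If this holds for $i$, then $|y_{i+1}-z_i|\le3r$,
  and~\eqref{eq:go} gives
  \begin{equation}\label{eq:step}
    v_{i+1}-v_i=y_{i+1}-z_i+O(\theta r).
  \end{equation}
  So $|v_{i+1}-v_i|\le5r$, both vertices and their anchors lie within
  distance $R_j$ of $y_i$, and \cref{lem:compare} applies. The bound
  for $M_{i+1}$ follows from
  \[
    M_{i+1}-F_{v_{i+1}}
    =(M_i-F_{v_i})M+F_{v_i}(M-F_{v_i}^\top F_{v_{i+1}}).
  \]
  Moreover,
  \begin{equation}\label{eq:drift}
    z_{i+1}-z_i=v_{i+1}-v_i+O(K\eta r).
  \end{equation}
  Together, \eqref{eq:step} and~\eqref{eq:drift} give
  $z_{i+1}=y_{i+1}+O(\theta r)$ with a constant independent of $i$,
  which completes the induction. Summing~\eqref{eq:drift} yields
  $v_i=z_i+O(K^2\eta r)=y_i+O(\theta r)$.\qed
\end{proof}

The following lemma is the point at which the steering error is
squared.

\begin{lemma}[Straight chains]\label{lem:aim}
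  Consider a segment from $u$ to $v$ with displacement $\xi$, such
  that all vertices within distance $2R_j$ of it are $j$-safe.
  Suppose we know a vector $x=F_u^\top\xi+O(\theta r)$ with
  $5r\le|x|=O(Kr)$. With $O(K)$ calls to level $j$, one can compute a
  chain from $u$ to $v$ of weight at most $(1+\eta_{j+1})|\xi|$. Its
  links start at accurate maps, their displacements sum to $\xi$, and
  every point of the segment is within distance $\rho+\theta R_{j+1}$
  of a vertex of the chain.
\end{lemma}
\begin{proof}
  Let $N=\lfloor|x|/r\rfloor$ and follow the route $y_i=ix/N$ for
  $i<N$. Put $v_N=v$ and concatenate the chains
  $\Join_j(v_i,v_{i+1})$. By \cref{lem:walk}, we have
  $v_i=u+i\xi/N+O(\theta r)$ for all $i\le N$. Thus $v_{i+1}-v_i$ has
  length at most $2r$, a component $\alpha_i\ge r/2$ in the direction
  of $\xi$, and an orthogonal component of length $O(\theta r)$. By
  Pythagoras, $|v_{i+1}-v_i|\le(1+O(\theta^2))\alpha_i$. We have
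  $\sum_i\alpha_i=|\xi|$ and $N\le2|\xi|/r$, so by (J) the total
  weight is at most
  \[
    (1+\eta_j)(1+O(\theta^2))|\xi|+3\eta\rho N
    \le\bigl(1+\eta_j+O(K^4\eta^2)+60\eta K^{-j}\bigr)|\xi| .
  \]
  This is at most $(1+\eta_{j+1})|\xi|$. Each of the $N$ pieces has
  weight at most $R_j$ and thus stays in an ordinary ball with
  accurate maps. This gives the claims about the links. Finally,
  every point of the segment is within $O(\theta r)$ of a segment
  $v_iv_{i+1}$. By (J), it is within
  $\rho+\theta R_j+O(\theta r)\le\rho+\theta R_{j+1}$ of a vertex of
  the chain.\qed
\end{proof}

To find the vector $x$, we let two thin searches meet. They follow a
pattern that generalizes the cross from the introduction.

\begin{lemma}\label{lem:pattern}
  There is a set $S\subseteq\Z^k$ of size $O(K^{k/2})$, constructible
  in time $O(|S|\log K)$, that is spanned by a tree of unit steps
  with root $0$ and depth $O(K)$ and has the following property. For
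  every orthogonal $Q$ and every $z$ with $|z|\le10\sqrt k\,K$, there
  are $y,y'\in S$ with $|y-z-Qy'|\le\sqrt k$. The constants depend
  only on $k$.
\end{lemma}

\begin{lemma}\label{lem:induction}
  There is a constant $C$ such that for every $j\le J$ there are
  procedures that satisfy (G), (W) and (J) and run in time
  $\tilde O((CK^{k/2})^j\,T_0)$.
\end{lemma}
\begin{proof}
  On level $0$, let $\Go_0(u,x)$ be a vertex $v\in\Gamma(u)$
  minimizing $|x_u(v)-x|$. The minimum is at most $2\eta\rho$, so the
  error in (G) is at most $3\eta\rho\le\theta\rho$. Let
  $\Web_0(u)=\Gamma(u)$, and let $\Join_0(u,v)$ be the single link
  $(u,v)$ if $v\in\Gamma(u)$. Then (W) is clear and (J) follows
  from~\eqref{eq:weight}.

  Now assume that level $j<J$ is given. Let $S'=(r/\sqrt k)\,S$. Its
  points have norm $O(R_{j+1})$, and we choose $\Lambda\ge4$ such
  that $|y|+R_j\le\Lambda R_{j+1}/2$ for all $y\in S'$. Let $u$ and
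  $v$ be $(j+1)$-safe. Then all vertices within distance
  $\Lambda R_{j+1}/2$ of them are $j$-safe, which covers the safety
  assumptions of all lemmas applied below.

  \emph{Going.} For $\Go_{j+1}(u,x)$, follow the route $y_i=ix/(10K)$
  for $i\le10K$ and return the last vertex. By \cref{lem:walk}, (G)
  holds with $Q=F_u$, because the error $O(\theta r)$ is at most
  $\theta R_{j+1}$.

  \emph{Webs.} Starting at $u$, follow all routes in the spanning
  tree of $S'$, executing each tree edge once. For each $y\in S'$
  this gives a vertex $u_y=u+F_uy+O(\theta r)$ and a matrix $M_y$.
  Let $\Web_{j+1}(u)=\bigcup_{y\in S'}\Web_j(u_y)$. This set lies
  within distance $\Lambda R_{j+1}$ of $u$. Define $v_{y'}$ and
  $M'_{y'}$ in the same way for $v$. If $|u-v|\le R_{j+1}$, apply
  \cref{lem:pattern} with $Q=F_u^\top F_v$ and
  $z=(\sqrt k/r)F_u^\top(v-u)$. It yields $y,y'\in S'$ with
  \begin{equation}\label{eq:meet}
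    |u_y-v_{y'}|\le r+O(\theta r)\le2r .
  \end{equation}
  The level-$j$ webs of these two vertices intersect, which proves
  (W).

  \emph{Joining.} For $\Join_{j+1}(u,v)$, compute both webs. List all
  pairs $(y,y')$ for which $\Web_j(u_y)$ and $\Web_j(v_{y'})$
  intersect. The vertices $u_y$ have mutual distances $\Omega(r)$, as
  do the vertices $v_{y'}$, and level-$j$ webs have radius $O(r)$. So
  every vertex lies in $O(1)$ of these webs, there are $O(|S|)$
  pairs, and sorting the webs finds them. Try $\Join_j(u_y,v_{y'})$
  for each pair, and select a pair for which it returns a chain of
  weight at most $3r$. The pair in~\eqref{eq:meet} qualifies, and
  every qualifying pair has $|u_y-v_{y'}|\le3r$.

  Apply \cref{lem:compare} to $u_y$ and $v_{y'}$ to get $M$ and $z$.
  Then $M_yM(M'_{y'})^\top=F_u^\top F_v+O(K\eta)$. Write
  $v-u=(u_y-u)+(v_{y'}-u_y)-(v_{y'}-v)$. Since $|y'|=O(Kr)$ and
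  $\theta=K^2\eta$, we obtain
  \[
    x:=y+M_yz-M_yM(M'_{y'})^\top y'=F_u^\top(v-u)+O(\theta r).
  \]
  If $|x|<5r$, then $|u-v|\le R_j$, and we return $\Join_j(u,v)$.
  Otherwise we return the chain of \cref{lem:aim}. In both cases (J)
  holds.

  \emph{Running time.} Each procedure makes $O(K+|S|)=O(K^{k/2})$
  calls to level $j$. The outputs of these calls have total size at
  most $(O(K^{k/2}))^{j+1}T_0$, and the remaining work is dominated
  by sorting them. Solving the recurrence gives the claim. On all
  other inputs, the time bound is enforced by aborting.\qed
\end{proof}

The vertices $s$ and $t$ need not be safe on the scale of their own
distance. We therefore stop at a slightly smaller scale and try all
directions.

\begin{lemma}\label{lem:top}
  Let $D\ge2\Lambda\rho/\gamma$, and let $K$ be a sufficiently large
  integer with $K^5\eta\log(D/\rho)\le1$. In time
  \[
    \tilde O\bigl(K^{O(1)}\,(D/\rho)^{k/2+O(1/\log K)}\,T_0\bigr)
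  \]
  one can compute $O(K^k)$ chains from $s$ to $t$ with the following
  property. Consider any segment from $s$ to $t$ whose displacement
  $\xi$ satisfies $D/2\le|\xi|\le D$, and assume that the balls of
  radius $\gamma D$ around its points are ordinary and contain only
  accurate maps. Then one of the chains has link displacements
  $\ell_1,\dots,\ell_N$ with
  \begin{equation}\label{eq:good}
    \sum_i\ell_i=\xi,\qquad
    \sum_i\bigl(|\ell_i|+\eta\rho\bigr)\le(1+121\eta)|\xi|,
  \end{equation}
  and has a vertex within distance $\rho+K^3\eta D$ of every point of
  the segment.
\end{lemma}
\begin{proof}
  Let $j=J$ be maximal with $2\Lambda R_j\le\gamma D$. Then
  $J+1\le\log(D/\rho)$ and $D=O(Kr)$ for $r=R_j/10$. There are
  $O(K^k)$ points $y\in(r/\sqrt k)\Z^k$ with $|y|\le D+r$. For each
  of them, follow the straight route from $s$ to $y$ in $O(K)$ steps,
  ending with a vertex $v$ and a matrix $M_y$. Run the procedure of
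  \cref{lem:compare} on $v$ and $t$ to get $z$, and then run that of
  \cref{lem:aim} on $s$ and $t$ with $x=y+M_yz$. Discard the trial if
  it fails or if $|x|\notin[5r,2D]$. The time bound follows from
  \cref{lem:induction} and $K^j\le D/\rho$.

  Given a segment as in the statement, some $y$ is within $r/2$ of
  $F_s^\top\xi$. All vertices within distance $2R_j$ of the segment
  are $j$-safe, so \cref{lem:walk} applies to this trial and gives
  $|v-t|\le r$. By \cref{lem:compare}, we have
  $x=F_s^\top\xi+O(\theta r)$. Now \cref{lem:aim}
  and~\eqref{eq:weight} give the claims, as
  $\theta R_{j+1}\le K^3\eta D$.\qed
\end{proof}

\subsection{Almost Shortest Paths}\label{sec:approx}

\begin{theorem}\label{thm:approx}
  Consider a family of $(\eps,a)$-flat graphs with polynomial
  expansion and $a=n^{o(1)}$. Assume that the norm is Euclidean and
  $\eps=o(1/\log n)$, or that it is any fixed norm and
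  $\eps=o(1/\log^2n)$. There is a deterministic algorithm that, for
  every interior pair $s,t$, finds an $s$--$t$ path of length
  $(1+o(1))\,d(s,t)$ in time $d(s,t)^{k/2}\,n^{o(1)}\le n^{1/2+o(1)}$.
\end{theorem}
\begin{proof}
  By increasing $\eps$, we may assume $\eps\ge\log^{-3}n$. First run
  a BFS of depth $a/\eps^2$ from $s$, which takes time $n^{o(1)}$. If
  it finds $t$, we are done. Otherwise, let $\xi$ be a displacement
  from $s$ to $t$ with $\|\xi\|=\|s-t\|$. Then
  $d(s,t)=(1\pm o(1))\|\xi\|$ and $a/\eps=o(\|\xi\|)$.

  \Cref{lem:maps} provides maps with $\rho,T_0\le n^{o(1)}$,
  $\eta=o(1/\log n)$ and $\eta\rho=\Theta(a)$. As the pair is
  interior, the maps are accurate within distance $\Omega(|\xi|)$ of
  the segment. Let $K=\lfloor(2\eta\log n)^{-1/5}\rfloor$. This tends
  to infinity and is at most polylogarithmic. For $D=O(n)$,
  \cref{lem:top} therefore takes time $D^{k/2}n^{o(1)}$. If
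  $D/2\le|\xi|\le D$, its assumptions hold with a smaller constant in
  place of $\gamma$. We replace every link of every chain by a
  shortest path, which turns the chains into $s$--$t$ walks in $G$.

  Consider a chain satisfying~\eqref{eq:good}, and let
  $e=\xi/|\xi|$. We have
  $\bigl|\ell_i-|\ell_i|e\bigr|^2
  =2|\ell_i|\,(|\ell_i|-\langle\ell_i,e\rangle)$. By the
  Cauchy--Schwarz inequality,
  \[
    \sum_i\bigl|\ell_i-|\ell_i|e\bigr|
    \le\Bigl(2\sum_i|\ell_i|\Bigr)^{1/2}
       \Bigl(\sum_i|\ell_i|-|\xi|\Bigr)^{1/2}
    =O(\sqrt\eta\,|\xi|).
  \]
  Hence $\sum_i\|\ell_i\|\le(1+O(\sqrt\eta))\|\xi\|$. Also,
  \eqref{eq:good} gives $N\eta\rho\le121\eta|\xi|$, so
  $Na=O(\eta|\xi|)$. By flatness, the corresponding walk has length
  at most
  \begin{equation}\label{eq:length}
    \sum_i\bigl((1+\eps)\|\ell_i\|+a\bigr)=(1+o(1))\|\xi\| .
  \end{equation}

  As $|\xi|$ is unknown, we start with $D$ a small constant times
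  $a/\eps^2$ and double it repeatedly. Let $C$ be a constant with
  $|\xi|\le C\,d(s,t)$. We stop once the shortest walk found so far
  has length at most $D/C$, and return it with its cycles removed. At
  that time $D\ge|\xi|$, so a suitable value of $D$ has been tried.
  By~\eqref{eq:length}, we stop with $D=O(d(s,t))$. The bound in
  terms of $n$ follows from \cref{lem:bfs}.\qed
\end{proof}

\subsection{Exact Shortest Paths}\label{sec:exact}

\begin{theorem}\label{thm:exact}
  Consider a family of graphs with polynomial expansion and
  fluctuation exponent $\chi\in[0,1)$, and let
  \[
    \sigma=\max\Bigl\{\frac{3k}4,\;1+\frac{(k-1)(1+\chi)}2\Bigr\}<k .
  \]
  There is a deterministic algorithm that, for every interior pair
  $s,t$, finds a shortest $s$--$t$ path in time
  $d(s,t)^{\sigma}\,n^{o(1)}\le n^{\sigma/k+o(1)}$. For $k=2$, this
  is $n^{(3+\chi)/4+o(1)}$.
\end{theorem}
\begin{proof}
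  For $\rho\ge1$ and $x\ge0$, we have
  $x^\chi\le\rho^{\chi-1}x+\rho^\chi$. Hence $G$ is
  $(\eps,\eps\rho)$-flat with $\eps=2A\rho^{\chi-1}$, whenever this
  value is at most $1/2$. Taking $\rho=(A\log^2n)^{1/(1-\chi)}$, we
  can use \cref{thm:approx} to find a path of length
  $D'=(1+o(1))\,d(s,t)$. If $D'\le(A\log^7n)^{2/(1-\chi)}$, a BFS
  finishes in time $n^{o(1)}$.

  Otherwise let $D=3D'/2$, $\rho=\sqrt D$ and $K=\lceil\log n\rceil$.
  \Cref{lem:maps}(a) gives maps with $T_0=D^{k/2}n^{o(1)}$ and
  $\eta=O(AD^{(\chi-1)/2})=O(\log^{-7}n)$. So \cref{lem:top} applies,
  again with a smaller constant in place of $\gamma$, and takes time
  $D^{3k/4}n^{o(1)}$. Turn the chains into walks and discard those of
  length more than $2D$. For a large constant $C$, explore all
  vertices within graph distance
  \[
    W=C A\,D^{(1+\chi)/2}\log^3 n\le D
  \]
  of the remaining walks, and return a shortest $s$--$t$ path in the
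  explored subgraph. The neighborhood of one walk is covered by
  $O(D/W)$ graph balls of radius $2W$. Since there are $O(K^k)$
  walks, this costs $DW^{k-1}n^{o(1)}$, as claimed.

  It remains to show that every vertex $v$ on a shortest path is
  explored. From $d(s,v)+d(v,t)=d(s,t)$ we get
  \[
    |v-s|+|t-v|\le|t-s|+\Delta,\qquad
    \text{where }\Delta=O(AD^\chi)=o(D).
  \]
  Let $\xi$ be the sum of shortest displacements from $s$ to $v$ and
  from $v$ to $t$. (On the torus, $\xi$ may depend on $v$.) Then
  $|t-s|\le|\xi|\le|t-s|+\Delta$, so $D/2\le|\xi|\le D$. The vertex
  $v$ lies in the ellipsoid with foci $s$ and $s+\xi$ and major axis
  $|\xi|+\Delta$. It is thus within distance $O(\sqrt{\Delta D})$ of
  the segment with displacement $\xi$. By \cref{lem:top}, a chain
  satisfying~\eqref{eq:good} for this segment has a vertex within
  distance $O(\sqrt{\Delta D})+\rho+K^3\eta D$ of $v$. For large $C$,
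  the graph distance between these two vertices is at most $W$.
  By~\eqref{eq:length}, the walk of this chain was not
  discarded.\qed
\end{proof}

In the plane, the next theorem gives a matching lower bound. It uses
a graph in which a constant fraction of the tube lies on shortest
paths, and hides a single short edge there.

\begin{theorem}\label{thm:tight}
  Let $k=2$ and $\chi\in[1/3,1)$. There is a family of graphs with
  polynomial expansion and fluctuation exponent $\chi$, each with an
  interior pair $s,t$, on which every randomized algorithm that finds
  a shortest $s$--$t$ path with probability at least $2/3$ needs
  worst-case time
  $\Omega(d(s,t)^{(3+\chi)/2})=n^{(3+\chi)/4-o(1)}$. This holds even
  if the algorithm knows all positions.
\end{theorem}

\section{Random Geometric Graphs}\label{sec:rgg}

We now test our conditions on the standard model of a homogeneous
geometric network.

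\subsection{Setup \& Results}

Take a Poisson process of constant intensity $\lambda$ on the torus
$\R^k/(L\Z)^k$, where $L$ is an integer, and join two points if their
Euclidean distance is at most $1$. In this section $n=\lambda L^k$ is
the expected number of vertices. We assume that $\lambda$ exceeds the
percolation threshold $\lambda_c$. Then asymptotically almost surely
(a.a.s.) a giant component contains a constant fraction of the
vertices~\cite{penrose}. The average degree is constant, and on small
scales the graph has holes and long detours. On larger scales it is
flat.

\begin{lemma}\label{lem:rgg}
  There is a number $\mu=\mu(n)$ with $1\le\mu\le\log^{O(1)}n$ such
  that a.a.s.\ the following holds. We have $c(R)=O(R^k\log^2n)$ for
  $R\ge1$, every point of the torus is within distance $O(\log^2n)$
  of the giant component, and all its vertices $u,v$ satisfy
  \[
    \bigl|\,d(u,v)-\mu|u-v|\,\bigr|
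    \le\bigl(1+|u-v|^{1/2}\bigr)\log^{O(1)}n .
  \]
\end{lemma}

\begin{theorem}\label{thm:rgg}
  Fix $k\ge2$ and $\lambda>\lambda_c$. For algorithms that see only
  adjacency lists, the following holds on the random geometric graph.
  \begin{enumerate}
  \item[(a)] A.a.s., for all $s,t$ in the giant component, a path of
    length $(1+o(1))\,d(s,t)$ can be found in time $n^{1/2+o(1)}$,
    and a shortest path in time $n^{3/4+1/(4k)+o(1)}$.
  \item[(b)] Let the vertices be numbered in random order, and let
    $s\ne t$ be uniformly random. Every randomized algorithm with
    running time $o(\sqrt n)$ outputs an $s$--$t$ path with
    probability $o(1)$. This remains true conditioned on $s$ and $t$
    lying in the giant component.
  \end{enumerate}
\end{theorem}
\begin{proof}
  For (a), scale the torus by $\mu$. By \cref{lem:rgg}, the giant
  component has polynomial expansion and fluctuation exponent $1/2$.
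  So \cref{thm:exact} applies with $\sigma=(3k+1)/4$, and
  \cref{thm:approx} applies as in its proof. The algorithms do not
  need to know $\mu$.

  For (b), fix the number of vertices and the random bits of the
  algorithm. The positions are then independent and uniform. We let a
  query reveal an entire adjacency list, and we may assume that every
  vertex on the output path is queried. Let $q=o(\sqrt n)$ bound the
  number of queries. The \emph{seeds} are $s$, $t$, and every vertex
  that is queried before it has been seen. The \emph{explored region}
  is the union of the unit balls around the queried vertices.

  We generate the positions during the execution. A new seed is
  uniform outside the explored region. When a vertex is queried, each
  unseen vertex independently falls into the newly explored part of
  its ball. The probability of this is the new volume divided by the
  previously unexplored volume.

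  Compare this with an ideal process, in which each seed is placed
  uniformly in a fresh copy of the torus. Queries follow the same
  rule within the copy of the queried vertex, where the unexplored
  volume means $L^k$ minus the total explored volume of all copies.
  Superimpose the copies. The two processes can be coupled to agree
  until two vertices from different copies, each a seed or queried,
  lie within distance $2$. In the ideal process, translating one copy
  changes neither the distribution nor the answers. Each of the at
  most $(q+2)^2$ pairs is therefore within distance $2$ with
  probability $O(L^{-k})$. So with probability $1-O(q^2/n)$ the
  processes agree throughout, and no sequence of revealed edges joins
  $s$ to $t$. Finally, $s$ and $t$ lie in the giant component with
  probability $\Omega(1)$.\qed
\end{proof}

\subsection{Discussion}

By \cref{lem:bfs,lem:rgg}, bidirectional BFS costs $n^{1-o(1)}$ for
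almost all pairs in the giant component. \Cref{thm:rgg} shows that
this cost is not inherent in the model. For almost shortest paths,
the optimal exponent is $1/2$, the same as on random regular
graphs~\cite{agjl}. Polynomial expansion alone cannot give such a
result. If two torus grids are joined by one random edge, finding any
path between them takes linear time.

The results are asymptotic and the hidden factors are large. We have
run no experiments, and we do not claim that road networks are flat
to the required precision. We do not know whether a small constant
$\eps$ suffices for a polynomial speedup in the plane. Also,
\cref{thm:tight} concerns the whole class of graphs with a given
fluctuation exponent. On random geometric graphs with $k=2$, the best
exponent for exact shortest paths lies between $1/2$ and $7/8$, and
by \cref{thm:exact} every fluctuation exponent below $1/2$ would
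lower the upper bound.

\begin{thebibliography}{99}
\bibitem{agjl} Alon, N., Gr{\o}nlund, A., J{\o}rgensen, S.F., Larsen,
  K.G.: Sublinear time shortest path in expander graphs.
  arXiv:2307.06113 (2023)
\bibitem{abow} Angel, O., Benjamini, I., Ofek, E., Wieder, U.:
  Routing complexity of faulty networks. Random Struct. Algorithms
  \textbf{32} (2008)
\bibitem{bjtwy} Bertram, C., Jensen, M.V., Thorup, M., Wang, H., Yan,
  S.: Instance-optimality of bidirectional Dijkstra on simple graphs.
  arXiv:2608.24380 (2026)
\bibitem{bf} Bl\"asius, T., Fischbeck, P.: On the external validity
  of average-case analyses of graph algorithms. arXiv:2205.15066
  (2022)
\bibitem{bff} Bl\"asius, T., Freiberger, C., Friedrich, T., Katzmann,
  M., Montenegro-Retana, F., Thieffry, M.: Efficient shortest paths
  in scale-free networks with underlying hyperbolic geometry. ACM
  Trans. Algorithms \textbf{18}(2) (2022)
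\bibitem{bsw} Bl\"asius, T., Schaub, A., Wilhelm, M.: Diameter
  computation on (random) geometric graphs. arXiv:2603.16684 (2026)
\bibitem{bw} Bl\"asius, T., Wilhelm, M.: Deterministic performance
  guarantees for bidirectional BFS on real-world networks. In: IWOCA
  (2023). arXiv:2209.15300
\bibitem{bn} Borassi, M., Natale, E.: KADABRA is an adaptive
  algorithm for betweenness via random approximation. ACM J. Exp.
  Algorithmics \textbf{24} (2019)
\bibitem{bgp} Burago, Y., Gromov, M., Perelman, G.: A.D. Alexandrov
  spaces with curvature bounded below. Russian Math. Surveys
  \textbf{47}(2) (1992)
\bibitem{chh} \v{C}apkun, S., Hamdi, M., Hubaux, J.P.: GPS-free
  positioning in mobile ad hoc networks. Cluster Computing \textbf{5}
  (2002)
\bibitem{cerf} Cerf, S., Dayan, B., De Ambroggio, U., Kaufmann, M.,
  Lengler, J., Schaller, U.: Balanced bidirectional breadth-first
  search on scale-free networks. arXiv:2410.22186 (2024)
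\bibitem{chkz} Cohen, E., Halperin, E., Kaplan, H., Zwick, U.:
  Reachability and distance queries via 2-hop labels. SIAM J. Comput.
  \textbf{32}(5) (2003)
\bibitem{ddhm} Dani, V., D\'iaz, J., Hayes, T.P., Moore, C.:
  Reconstruction of random geometric graphs: breaking the $\Omega(r)$
  distortion barrier. arXiv:2107.14323 (2021)
\bibitem{gm} Garet, O., Marchand, R.: D\'eviations mod\'er\'ees de la
  distance chimique. arXiv:0907.0697 (2009)
\bibitem{hhrtt} Haeupler, B., Hlad\'ik, R., Rozho\v{n}, V., Tarjan,
  R.E., T\v{e}tek, J.: Bidirectional Dijkstra's algorithm is
  instance-optimal. In: SOSA (2025). Corrected version:
  arXiv:2410.14638
\bibitem{hn} Howard, C.D., Newman, C.M.: Geodesics and spanning trees
  for Euclidean first-passage percolation. Ann. Probab. \textbf{29}
  (2001)
\bibitem{jones} Jones, P.W.: Rectifiable sets and the traveling
  salesman problem. Invent. Math. \textbf{102} (1990)
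\bibitem{kps} Karczmarz, A., Pawlewicz, J., Sankowski, P.: Sublinear
  average-case shortest paths in weighted unit-disk graphs.
  arXiv:2103.09684 (2021)
\bibitem{penrose} Penrose, M.: Random Geometric Graphs. Oxford
  University Press (2003)
\bibitem{pp} Penrose, M.D., Pisztora, A.: Large deviations for
  discrete and continuous percolation. Adv. Appl. Probab. \textbf{28}
  (1996)
\bibitem{sv} Sedgewick, R., Vitter, J.S.: Shortest paths in Euclidean
  graphs. Algorithmica \textbf{1} (1986)
\bibitem{tal} Talagrand, M.: Concentration of measure and
  isoperimetric inequalities in product spaces. Publ. Math. IH\'ES
  \textbf{81} (1995)
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Omitted Proofs}

\subsubsection*{Proof of \cref{lem:maps}(b).}
Let $\mathbb B$ be the unit ball of $\|\cdot\|$. Choose coordinates
in which the uniform distribution on $\mathbb B$ has the identity as
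its covariance matrix, and let $|\cdot|$ be the Euclidean norm in
these coordinates. We first find approximately linear coordinates and
then normalize them. Put $u$ at the origin and let $R=a/\eps$, so
that $\rho^2/R=a=\sqrt\eps\,\rho$. Among vertices within distance
$O(R)$ of $u$, graph distances and norm distances differ by $O(a)$.
Let $Z=\{v:d(u,v)\le\beta\rho\}$, where the constant $\beta$ is so
large that $Z$ contains all $v$ with $|v|\le2\rho$. The set $Z$ is
within Hausdorff distance $O(a)$ of $\beta\rho\mathbb B$.

Call a vertex $b$ with $d(u,b)\le2R$ a \emph{beacon} if there is a
vertex $b'$ with $d(u,b')\le2R$ and
\[
  d(b,v)+d(v,b')\le d(b,b')+C'a\qquad\text{for all }v\in Z,
\]
where $C'$ is a large constant. Such pairs play the role of the
strainers of metric geometry~\cite{bgp}. Let $f_b(v)=d(b,v)-d(b,u)$.

\emph{Every beacon gives an almost linear function.} The functions
$g(x)=\|x-b\|-\|b\|$ and $g'(x)=\|x-b'\|-\|b'\|$ are convex and
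vanish at $0$. So there are linear functionals $\varphi\le g$ and
$\varphi'\le g'$ of dual norm at most $1$. The beacon condition and
$\|b-b'\|\le\|b\|+\|b'\|$ give $g+g'\le O(a)$ on
$\beta\rho\mathbb B$. Hence $\varphi+\varphi'\le O(a)$ there, and by
symmetry $|\varphi+\varphi'|=O(a)$. It follows that
$0\le g-\varphi\le(g+g')-(\varphi+\varphi')=O(a)$. Thus
$f_b=\varphi+O(a)$ on $Z$.

\emph{There are enough beacons.} By Alexandrov's theorem, a convex
function has a second-order expansion at almost every point. The
gradients of the norm at these points span the dual space, since
otherwise the norm would be constant in some direction. So we can fix
vectors $\xi_1,\dots,\xi_k$ with $\|\xi_i\|=1$ and linearly
independent functionals $\psi_i$ with
$\|\xi_i+x\|=1+\psi_i(x)+O(|x|^2)$. For $|x|=O(\rho)$, this gives
$\|R\xi_i\pm x\|=R\pm\psi_i(x)+O(a)$. A vertex $b$ within distance
$a$ of $R\xi_i$ is therefore a beacon, with partner near $-R\xi_i$,
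and $f_b=-\psi_i+O(a)$ on $Z$.

The algorithm tries all beacons $b_1,\dots,b_k$ and all
$v_1,\dots,v_k\in Z$, and maximizes $|\det(f_{b_i}(v_l))_{i,l}|$. By
the last paragraph, the maximum is $\Omega(\rho^k)$. For the chosen
beacons, $f=(f_{b_1},\dots,f_{b_k})$ thus satisfies
$f(v)=\Phi v+O(a)$ on $Z$, for a matrix $\Phi$ with bounded entries
and $|\det\Phi|=\Omega(1)$. The convex hull of $f(Z)/(\beta\rho)$
lies between the two bodies $(1\pm O(\sqrt\eps))\Phi\mathbb B$. The
uniform distribution on this polytope therefore has covariance
$\Sigma=\Phi\Phi^\top+O(\sqrt\eps)$. In fixed dimension, $\Sigma$ can
be computed in polynomial time. Factor $\Sigma=UU^\top$. Then
$U^{-1}\Phi$ is within $O(\sqrt\eps)$ of an orthogonal matrix. So
$x_u(v)=U^{-1}f(v)$ and $\Gamma(u)=\{v\in Z:|x_u(v)|\le3\rho\}$ have
the required properties. If some step is undefined, which can happen
only when the ball in the statement is not ordinary, return
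$\Gamma(u)=\{u\}$.\qed

\subsubsection*{Proof of \cref{lem:pattern}.}
Let $h=\lfloor k/2\rfloor$, $\kappa=k^{k/2}$,
$q=\lceil\sqrt K\rceil$ and $\beta=\kappa(10\sqrt k\,K+2q)+1$. Let
$S$ contain the integer points of $[-\beta,\beta]^k$ with at most $h$
non-zero coordinates. If $k$ is odd, we allow one additional non-zero
coordinate, provided that it is a multiple of $q$ or has absolute
value at most $\kappa q+1$. Then $|S|=O(K^{k/2})$. Each point is
reached from $0$ within $S$ in $O(K)$ unit steps by setting its
coordinates one after another, beginning with the additional one. A
BFS tree of $S$ thus has depth $O(K)$.

For every proper subspace, some standard basis vector has distance at
least $k^{-1/2}$ from it. Call a basis of unit vectors \emph{good} if
each vector has at least this distance from the span of its
predecessors. Every initial part with this property can be completed
to a good basis using standard basis vectors. The determinant of a
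good basis has absolute value at least $1/\kappa$. By Cramer's rule,
the coefficients of a vector $x$ in it are at most $\kappa|x|$ in
absolute value.

If $k$ is even, complete $Qe_1,\dots,Qe_h$ to a good basis and expand
$z$. This gives $z=y-Qy'$ for real vectors $y$ and $y'$ with at most
$h$ non-zero coordinates each.

If $k$ is odd, complete $Qe_1,\dots,Qe_{h+1}$ by $h$ vectors $e_i$,
$i\in I$, and expand $z=y-Qy'$ in the same way. Round $y'_{h+1}$ to a
multiple of $q$, which leaves a remainder of norm at most $q$.
Removing $Qe_{h+1}$ from the basis and appending a suitable $e_l$
gives another good basis. Expand the remainder in it, and absorb the
coefficients into $y$ and $y'$. Now $z=y-Qy'$ holds again. The vector
$y$ is supported on $I\cup\{l\}$ with $|y_l|\le\kappa q$, and $y'$ is
supported on $\{1,\dots,h+1\}$ with $y'_{h+1}\in q\Z$.

In both cases, rounding all coordinates to the nearest integers moves
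each of $y$ and $y'$ by at most $\sqrt k/2$ and yields points of
$S$.\qed

\subsubsection*{Proof of \cref{thm:tight}.}
Let $D$ be a large integer, $X=[-D,2D]^2$, $s=(0,0)$ and $t=(D,0)$.
This pair is interior. We start with the grid graph on $X\cap\Z^2$
and extend it in three steps.

\emph{Lines.} For $0\le j\le\lceil\log(5D)\rceil$, take
$m_j=4\lceil2^{j(1-\chi)/2}\rceil$ equally spaced directions,
including those of the axes. For each direction, take a family of
parallel lines with spacing $2^{j\chi}$ and an independent uniform
offset. On the part of each line inside $X$, place a path of new
vertices at unit spacing, and join each of them to a nearest grid
vertex. A fixed disc of radius $2$ meets $O(1)$ lines of each family.
Since $\chi\ge1/3$, the expected number of families it meets is
$O(\sum_jm_j2^{-j\chi})=O(\log D)$. By a Chernoff bound and a union
bound, we can fix offsets such that each such disc around a grid
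vertex meets $O(\log D)$ lines.

\emph{Ramps.} Let $q=\lceil D^{(1-\chi)/2}\rceil$ and
$W=\lfloor D/(4q)\rfloor$. For $0\le i<W$, add a diagonal edge from
$(iq,i)$ to $(iq+1,i+1)$. These edges form the left ramp. Their
mirror images under $x\mapsto D-x$ form the right ramp.

\emph{The chord.} Add one edge from $(x,y)$ to $(x+2,y)$. Choose it
uniformly among all candidates with $1\le y\le W$, $x\in3\Z$ and
$D/4\le x\le3D/4-2$.

All edges have Euclidean length at most $2$, so $c(R)=O(R^2\log D)$
and $D^2\le n=O(D^2\log D)$. We check that the fluctuation exponent
is $\chi$, with $A=O(1)$. The chord changes distances by at most $1$,
so we ignore it for this purpose.

For the upper bound on $d(u,v)$, let $j=\lceil\log(1+|u-v|)\rceil$.
After $O(2^{j\chi})$ steps, we may assume that $u$ and $v$ are grid
vertices at distance at least $4\cdot2^{j\chi}$ from the boundary.
Write $v-u$ as a non-negative combination of two consecutive
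directions of level $j$. These lie in a common closed quadrant. We
obtain two legs inside the bounding box of $u$ and $v$, of total
length $(1+O(m_j^{-2}))|u-v|=|u-v|+O(2^{j\chi})$. Each leg runs
within distance $2^{j\chi}$ of a parallel line of the graph. Follow
these two lines and use the grid for the three transfers. This gives
$d(u,v)\le|u-v|+O(1+|u-v|^\chi)$.

For the lower bound, note that every edge changes the first
coordinate by at most $1$, and that only ramp edges are longer than
$1$. Cut a shortest path at its first and last vertex on the left
ramp. Then cut the outer pieces in the same way at the right ramp. Of
the at most seven pieces, each either avoids the ramp edges or has
both ends on the same ramp. In the second case its displacement
$(\delta_x,\delta_y)$ satisfies $|\delta_y|\le|\delta_x|/q+1$, and it
has at least $|\delta_x|$ edges. Hence
$|u-v|\le(1+q^{-2})\,d(u,v)+O(1)$. As $q^{-2}\le D^{\chi-1}$ and
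$|u-v|=O(D)$, this gives $d(u,v)\ge|u-v|-O(1+|u-v|^\chi)$.

Every $s$--$t$ path that avoids the chord has at least $D$ edges. For
each $y\le W$, there is a path with exactly $D$ edges that climbs the
left ramp to row $y$, follows this row, and descends the right ramp.
So $d(s,t)=D-1$, and every shortest path uses the chord. There are
$\Theta(DW)=\Theta(D^{(3+\chi)/2})$ candidate chords. They are
vertex-disjoint, and each affects only the adjacency lists of its two
ends. An algorithm that inspects $o(DW)$ lists therefore names the
chord with probability $o(1)$. The positions do not depend on the
chord.\qed

\subsubsection*{Proof of \cref{lem:rgg}.}
We use two known results. The first is due to Penrose and
Pisztora~\cite{pp}; see also~\cite[Chapter~10]{penrose}. Let
$\lambda>\lambda_c$. With probability $1-e^{-\Omega(b)}$, the graph
induced by a cube of side $b$ has a \emph{crossing} component, which
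comes within distance $1$ of all faces, and all its other components
have $\ell_\infty$-diameter at most $b/10$. The second is a form of
Talagrand's convex distance inequality~\cite{tal}. Let $\mathcal A$
and $\mathcal B$ be events in a product space. Suppose that for each
$\omega\in\mathcal A$ there is a set of at most $m$ coordinates among
which every $\omega'\in\mathcal B$ differs from $\omega$ in at least
$y$ places. Then
$\Pr[\mathcal A]\Pr[\mathcal B]\le e^{-y^2/(4m)}$.

\emph{Rough bounds.} A.a.s.\ every unit cube contains $O(\log n)$
vertices, which gives the bound on $c(R)$. Let
$b=2\lceil\log^2n\rceil$. A.a.s.\ the first result holds for all
cubes of side $b$ with integer corners. If two such cubes differ by a
unit shift, the crossing component of one contains a path of diameter
more than $b/10$ in their intersection. So their crossing components
share a vertex. Hence all crossing components belong to one
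component, which comes within distance $O(b)$ of every point. If the
component of a vertex leaves the cube centered nearest to that
vertex, then the vertex lies in the crossing component of this cube.
Thus all other components have diameter $O(b)$, and the component we
found is the giant. Passing from cube to cube also shows that its
vertices satisfy $d(u,v)\le H_0(1+|u-v|)$, where
$H_0=\Theta(b^k\log n)$.

\emph{An auxiliary metric.} Similarly to~\cite{gm}, we add expensive
connections. Let $H=CbH_0$ for a large constant $C$. For points $x$
and $y$, let $\tau(x,y)$ be the least cost of a route consisting of
edges and jumps. An edge costs $1$, and a jump of length $z$ between
two arbitrary points costs $H(1+z)$. Then
$|x-y|\le\tau(x,y)\le H(1+|x-y|)$.

Under the rough bounds, $\tau=d$ on the giant. Indeed, consider the
part of a route between two consecutive visits to the giant. Unless
it is an edge, it consists of jumps of some lengths $z_1,\dots,z_p$
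with $p\ge1$, and of at most $p$ paths inside small components. Its
ends are within distance $\sum_i(z_i+O(b))$. Their graph distance is
thus at most $H\sum_i(1+z_i)$, so the jumps can be avoided.

\emph{Concentration.} Consider $\tau$, with the same $H$, for the
Poisson process on $\R^k$. By invariance under rotations and
translations, the median of $\tau(x,y)$ is a function $g(z)$ of
$z=|x-y|$. Let $z\ge1$. An optimal route costs at most $2Hz$. So
$\tau(x,y)$ depends on the contents of finitely many unit cubes,
which are independent, and the edges of the route have endpoints in
at most $4Hz$ of them.

If the contents of $p$ of these $4Hz$ cubes change, along with any
cubes outside this set, then $\tau(x,y)$ grows by $O(pH)$. To see
this, follow the route. At the first edge with an endpoint in a
changed cube, jump to the end of the last edge with an endpoint in
that cube, and continue. This uses at most $p$ jumps of length
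$O(1)$. Apply Talagrand's inequality to each side of the median, with
$m=4Hz$ and $\Omega(H\sqrt z)$ differing coordinates. We obtain
\begin{equation}\label{eq:conc}
  \Pr\bigl[\,|\tau(x,y)-g(z)|>H^2\sqrt z\,\bigr]
  \le e^{-\Omega(H)}=n^{-\omega(1)}.
\end{equation}

\emph{The median is almost linear.} Here we use the symmetry as
in~\cite{hn}. We claim that, for $z,z'\in[1,2L]$,
\begin{equation}\label{eq:add}
  g(z+z')=g(z)+g(z')+O\bigl(H^2\sqrt{z+z'}\bigr).
\end{equation}
Let $|x-y|=z+z'$. The upper bound follows from~\eqref{eq:conc} and
the triangle inequality for a point on the segment $xy$. For the
lower bound, view an optimal route as a polygonal curve. It first
reaches the sphere of radius $z$ around $x$ no later than it last
visits the sphere of radius $z'$ around $y$. Fix $1$-nets of size
$n^{O(1)}$ on both spheres. Cutting the route at these two moments
gives net points $x'$ and $y'$ with
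$\tau(x,y)\ge\tau(x,x')+\tau(y',y)-O(H)$. By~\eqref{eq:conc} and a
union bound over the nets, with positive probability all these values
are close to their medians. This proves~\eqref{eq:add}.

Let $2^I\in[L,2L)$ and $\mu=g(2^I)/2^I\in[1,2H]$. By~\eqref{eq:add},
the ratios $g(2^i)/2^i$ and $g(2^{i+1})/2^{i+1}$ differ by
$O(H^22^{-i/2})$. Hence $g(2^i)=\mu2^i+O(H^22^{i/2})$ for $i\le I$.
For an integer $z\le L$, add up its binary expansion in increasing
order using~\eqref{eq:add}. The errors are dominated by a geometric
series, so $g(z)=\mu z+O(H^2\sqrt z)$. Rounding $z$ changes $g$ by
$O(H)$, so this holds for all real $z\in[1,L]$.

\emph{Back to the torus.} If $|x-y|\le L/(10H)$, optimal routes stay
within distance $L/4$ of $x$. So $\tau(x,y)$ has the same
distribution on the torus as in $\R^k$. Apply~\eqref{eq:conc} to all
such pairs of integer points, and note that moving a point by $O(1)$
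changes $\tau$ by $O(H)$. We find that a.a.s.\ all points with
$|x-y|\le L/(20H)$ satisfy
\[
  \tau(x,y)=\mu|x-y|+O\bigl(H^2(1+|x-y|^{1/2})\bigr).
\]
For vertices $u,v$ of the giant that are farther apart, split the
segment into $O(H)$ such pieces to bound $d(u,v)$ from above. To
bound it from below, split a shortest path, which has $O(HL)$ edges,
into $O(H^2)$ subpaths with at most $L/(20H)$ edges each. In both
cases the total error is $O(H^4\sqrt L)=O(H^5|u-v|^{1/2})$. Since $H$
is polylogarithmic in $n$, the lemma follows.\qed

\end{document}
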